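# Information flow without correlation: a Gaussian rigidity theorem for generic stable linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear stochastic system in a Gaussian state, Liang's information flow from $x_2$ to $x_1$ equals $a_{12}\sigma_{12}/\sigma_{11}$. This formula is the basis of the statement that causation implies correlation. We ask for which other initial laws it remains true. We consider stable systems with a nondegenerate steady state, rationally independent eigenvalues, $a_{12}\ne0$, and every eigenmode visible in $x_1$. The initial law is assumed to have moments of all orders. Each eigenmode carries a flow of its own, and the answer depends on whether the steady flow is the average of two of these modal flows. For almost every system it is not, and then the validity of the formula at all times, on this one link, forces the entire $n$-dimensional initial law to be Gaussian. An error that decays faster than every exponential is already enough. In the remaining case non-Gaussian solutions exist, and we determine all those having an exponential moment. The results are applied to a damped oscillator whose components stay uncorrelated forever, yet pass information for every non-Gaussian initial law with identity covariance and finite moments.

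## I. INTRODUCTION

The information flow of Liang and Kleeman [1] measures how much one component of a dynamical system contributes to the entropy change of another. Liang [2] extended it to stochastic systems of any dimension. Its most used consequence concerns the linear system

$$d\mathbf x=\mathbf A\mathbf x\,dt+\mathbf B\,d\mathbf w ,\tag{1}$$

where $\mathbf A=(a_{ij})$ and $\mathbf B$ are constant. With $(\sigma_{ij})$ the covariance matrix of $\mathbf x(t)$, it reads

$$T_{2\to1}=a_{12}\,\frac{\sigma_{12}}{\sigma_{11}} .\tag{2}$$

A nonzero flow thus requires a nonzero correlation. The estimators and significance tests of [3–5] are built on this identity.

Equation (2) is stated in [2] as a theorem on linear systems, but it is derived for a Gaussian state, and that assumption is retained in recent work [5]. For other states the flow is known to be the mean slope of a conditional expectation [6, 7], which need not agree with (2). It is also known that coupled variables can be uncorrelated and carry no flow; see [8], and Smirnov's example recounted in [7]. We are aware of no converse to (2).

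It is natural to ask how much of the Gaussian assumption is needed. Fix one system and one link. *For which initial laws does (2) hold throughout the evolution?*

One might expect a great many, since the requirement is that a single function of time vanish, while the unknown is a law on $\mathbb R^n$. The classical characterizations by linear regression [9, 10] assume far more, namely a whole regression function in every direction, and they yield only spherical or elliptical symmetry.

The answer is nevertheless rigid. To an eigenvector $\mathbf v^{(j)}$ of $\mathbf A$ attach the *modal flow*

$$\tau_j=a_{12}\,\mathrm{Re}\big(v^{(j)}_2/v^{(j)}_1\big),$$

and let $T^\infty$ be the flow in the steady state. Under assumptions (A1)–(A3) below, and among laws with moments of all orders, we prove that (2) characterizes the Gaussian laws if and only if

$$T^\infty\ne\tfrac12(\tau_j+\tau_k)\qquad\text{for all }j,k,\text{ including }j=k.\tag{3}$$

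The assumptions and (3) hold for almost every stable system.

Section II sets up the problem and points out the difficulty. Section III expresses the error in (2) as the derivative of a negentropy along a linear vector field. Section IV converts a symmetry of this negentropy into a symmetry of the moments, and Section V derives the rigidity theorem from it. Two applications are given in Section VI, and Section VII is a summary.

## II. THE SNAG IN THE COVARIANCE FORMULA

Let $\mathbf G=\mathbf B\mathbf B^T$. We assume the following.

* **(A1)** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $\mathbf A$ have negative real parts. The steady covariance $\mathbf S=(s_{ij})$, defined by $\mathbf A\mathbf S+\mathbf S\mathbf A^T+\mathbf G=0$, is positive definite.
* **(A2)** The eigenvalues are linearly independent over the rationals. In particular, they are distinct.
* **(A3)** $a_{12}\ne0$, and every eigenvector has a nonzero first component. We normalize $v_1^{(j)}=1$.

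Thus $T^\infty=a_{12}s_{12}/s_{11}$. The matrix $\mathbf G$ may be singular.

The initial state $\mathbf X=\mathbf x(0)$ is independent of $\mathbf w$ and has moments of all orders. It need not have a density, and degenerate Gaussian laws count as Gaussian. Its covariance is denoted by $\boldsymbol\Sigma_0$. A translation changes neither side of (2), so we take $E\mathbf X=0$.

The solution $\mathbf x(t)$ is $e^{t\mathbf A}\mathbf X$ plus an independent Gaussian vector with covariance

$$\mathbf C_t=\int_0^te^{s\mathbf A}\mathbf Ge^{s\mathbf A^T}ds=\mathbf S-e^{t\mathbf A}\mathbf Se^{t\mathbf A^T}.\tag{4}$$

For $t>0$ this is positive definite. Indeed, if $\mathbf u^T\mathbf C_t\mathbf u=0$, then $\mathbf B^Te^{s\mathbf A^T}\mathbf u=0$ for all $s$ by analyticity, so $\mathbf u^T\mathbf S\mathbf u=0$. Hence $\mathbf x(t)$ has a positive Schwartz density $\rho$ with finite Fisher information.

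For constant $\mathbf B$, Liang's general expression [2] for the flow is

$$T_{2\to1}=-\int_{\mathbb R^n}\rho_{2|1}\,\frac{\partial (F_1\rho_{\setminus2})}{\partial x_1}\,d\mathbf x,\qquad F_1=\sum_ka_{1k}x_k .\tag{5}$$

Here $\rho_{2|1}$ is the conditional density of $x_2$ given $x_1$, and $\rho_{\setminus2}=\int\rho\,dx_2$. We take (5) as the definition and study the *excess flow*

$$\Delta(t)=T_{2\to1}(t)-a_{12}\,\sigma_{12}(t)/\sigma_{11}(t).$$

Throughout, $Z$ is a standard normal variable independent of $\mathbf X$, and $\varphi$ is its density. We write $H$ for differential entropy, and

$$D(Y)=\tfrac12\log(2\pi e\,\mathrm{Var}\,Y)-H(Y)$$

for negentropy, which is invariant under scaling.

**Lemma II.1.** *Let $p(r)$ be the density of $\boldsymbol\xi\cdot\mathbf X+\eta Z$. The integrals $\int p\log p\,dr$ and $\int r^kp\,dr$ are smooth in $(\boldsymbol\xi,\eta)\in\mathbb R^n\times(0,\infty)$, and may be differentiated under the integral sign.*

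**Proof.** All bounds below are locally uniform in the parameters. Put $V=(r-\boldsymbol\xi\cdot\mathbf X)/\eta$, so that $p=\eta^{-1}E\varphi(V)$. A parameter derivative of $p$ has the form $E[Q(\mathbf X,V)\varphi(V)]$ with $Q$ a polynomial. By Hölder's inequality, for any $N>1$ its modulus is at most

$$(E\varphi(V))^{1-1/N}\big(E|Q|^N\varphi(V)\big)^{1/N}\le C\,p^{1-1/N}.$$

Taking $N$ large shows that every derivative of $p\log p$ is bounded by a multiple of $p^{1/2}$. Since $\mathbf X$ has all moments, $p$ decays faster than any power of $|r|$. Dominated convergence applies. $\square$

**Proposition II.1.** *For $t>0$,*

$$T_{2\to1}=-a_{12}E\Big[x_2\frac{\partial\log\rho_1}{\partial x_1}\Big],\qquad \Delta(t)=-a_{12}\frac{d}{d\epsilon}D(x_1+\epsilon x_2)\Big|_{\epsilon=0}.\tag{6}$$

**Proof.** In the terms of (5) with $k\ne2$, integrate first over $x_2$. What remains is an $x_1$-derivative, whose integral is zero. The term $k=2$ gives the first identity.

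Let $M(x_1)=\int x_2\rho_{12}\,dx_2$. The density of $x_1+\epsilon x_2$ has $\epsilon$-derivative $-M'$ at $\epsilon=0$. Therefore

$$\frac d{d\epsilon}H(x_1+\epsilon x_2)\Big|_{0}=\int M'\log\rho_1\,dx_1=-E\Big[x_2\frac{\partial\log\rho_1}{\partial x_1}\Big].$$

The derivative of $\frac12\log\mathrm{Var}(x_1+\epsilon x_2)$ at $0$ is $\sigma_{12}/\sigma_{11}$. Subtraction gives the second identity. $\square$

The first identity is the mean-slope representation of [6, 7]. The second shows the difficulty. Formula (2) says only that the negentropy is stationary in one direction. It does not say that the negentropy is zero.

Even complete knowledge of the entropy of a variable at every level of added Gaussian noise does not identify its law: the conjecture to that effect in [11] has been disproved [12]. Nor can we rely on convergent expansions at low signal-to-noise ratio, since among sub-Gaussian laws analyticity there already characterizes the Gaussian [13]. We shall therefore work with formal series.

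## III. THE EXCESS FLOW

### A. Derivation

On the ellipsoid $\mathbf y^T\mathbf S\mathbf y<1$ define

$$Y_{\mathbf y}=\mathbf y\cdot\mathbf X+\sqrt{1-\mathbf y^T\mathbf S\mathbf y}\;Z,\qquad \Phi(\mathbf y)=D(Y_{\mathbf y}).$$

The function $\Phi$ is smooth by Lemma II.1. The variance of $Y_{\mathbf y}$ is $1+q(\mathbf y)$, where

$$q(\mathbf y)=\mathbf y^T(\boldsymbol\Sigma_0-\mathbf S)\mathbf y .$$

Introduce the complex linear coordinates $z_j(\mathbf y)=\sum_ly_lv^{(j)}_l$. Define a matrix $\mathbf K$ by

$$z_j(\mathbf K\mathbf y)=\kappa_jz_j(\mathbf y),\qquad \kappa_j=v_2^{(j)}-\frac{s_{12}}{s_{11}} .\tag{7}$$

It is real, because conjugate eigenvectors give conjugate $\kappa_j$. It commutes with $\mathbf A^T$, because $z_j(\mathbf A^T\mathbf y)=\lambda_jz_j(\mathbf y)$. Moreover,

$$\mathbf K\mathbf e_1=\mathbf e_2-\frac{s_{12}}{s_{11}}\mathbf e_1,\qquad a_{12}\,\mathrm{Re}\,\kappa_j=\tau_j-T^\infty .\tag{8}$$

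So condition (3) says that $\mathrm{Re}(\kappa_j+\kappa_k)\neq0$ for all $j,k$.

Write $\mathcal K=(\mathbf K\mathbf y)\cdot\nabla$. We call a function or formal series *invariant* if $\mathcal K$ annihilates it.

**Theorem III.1.** *Let $\mathbf y(t)=e^{t\mathbf A^T}\mathbf e_1/\sqrt{s_{11}}$. For $t>0$,*

$$\Delta(t)=-a_{12}\,(\mathcal K\Phi)(\mathbf y(t)).\tag{9}$$

**Proof.** If $\mathbf u^T\mathbf S\mathbf u=1$, then by (4) the variable $\mathbf u\cdot\mathbf x(t)$ has the law of $Y_{\mathbf y}$ with $\mathbf y=e^{t\mathbf A^T}\mathbf u$. Let $\mathbf u_\epsilon$ be the positive multiple of $\mathbf e_1+\epsilon\mathbf e_2$ normalized in this way. Then

$$D(x_1+\epsilon x_2)=\Phi(e^{t\mathbf A^T}\mathbf u_\epsilon).$$

By (8), the derivative of $\mathbf u_\epsilon$ at $\epsilon=0$ is $\mathbf K\mathbf u_0$. Now use (6) and the fact that $\mathbf K$ commutes with $\mathbf A^T$. $\square$

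### B. Properties

Define homogeneous polynomials $c_p$ of degree $p$ by the formal identity

$$\chi(\mathbf y):=e^{-\mathbf y^T\boldsymbol\Sigma_0\mathbf y/2}\,Ee^{\mathbf y\cdot\mathbf X}=1+\sum_{p\ge3}\frac{c_p(\mathbf y)}{p!}.\tag{10}$$

A normal law is determined by its moments. Hence $\mathbf y\cdot\mathbf X$ is Gaussian exactly when all $c_p(\mathbf y)$ vanish. Let $\mathrm{He}_p$ denote the monic Hermite polynomials orthogonal with respect to $\varphi$.

**Proposition III.1.** *The Taylor series of $\Phi$ at the origin is*

$$\hat\Phi=\sum_{N\ge3}\frac{P_N}{(1+q)^N},\tag{11}$$

*where*

$$P_N=\sum_{l\ge2}\frac{(-1)^l}{l(l-1)}\sum_{\substack{p_1+\dots+p_l=2N\\ p_1,\dots,p_l\ge3}}\frac{c_{p_1}\cdots c_{p_l}}{p_1!\cdots p_l!}\;E\big[\mathrm{He}_{p_1}(Z)\cdots\mathrm{He}_{p_l}(Z)\big].\tag{12}$$

*The polynomial $P_N$ involves only $c_3,\dots,c_N$. It is quadratic in $c_N$, with leading term $c_N^2/(2\cdot N!)$.*

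Remark: This is the Hermite expansion of negentropy familiar from [14]. The triangular structure is the one found by Ledoux [15] and refined in [16].

**Proof.** Write the density of $W=Y_{\mathbf y}/\sqrt{1+q}$ as $\varphi\,(1+U)$. Then $\Phi=\int\varphi\,(1+U)\log(1+U)$, and Lemma II.1 lets us compute its Taylor series under the integral sign.

Each Taylor coefficient of $U$ at $\mathbf y=0$ is a polynomial in $r$, so it is determined by its Hermite coefficients. The generating function of the Hermite polynomials and (10) give

$$E\,\mathrm{He}_p(W)=c_p(1+q)^{-p/2}\quad(p\ge3),$$

and this expectation is zero for $p=1,2$. Thus $U$ has Taylor series $\sum_{p\ge3}c_p(1+q)^{-p/2}\mathrm{He}_p/p!$. Substitute it into

$$(1+U)\log(1+U)=U+\sum_{l\ge2}\frac{(-1)^l}{l(l-1)}U^l .$$

The expectation of a product of Hermite polynomials vanishes if the total degree is odd, or if one degree exceeds the sum of the others. This gives (11), (12) and the last assertion. $\square$

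For three factors with $p_1+p_2+p_3=2N$ and all $p_l\le N$, we shall use the classical value

$$\frac{E[\mathrm{He}_{p_1}\mathrm{He}_{p_2}\mathrm{He}_{p_3}]}{p_1!\,p_2!\,p_3!}=\frac1{(N-p_1)!\,(N-p_2)!\,(N-p_3)!}.\tag{13}$$

**Proposition III.2.** *If $\Delta(t)=O(e^{-\gamma t})$ as $t\to\infty$ for every $\gamma>0$, then $\hat\Phi$ is invariant.*

**Proof.** Write $\mathcal K\hat\Phi=\sum_\nu d_\nu z^\nu$, and suppose some $d_\nu\neq0$. Let $-\gamma_0$ be the largest value of $\mathrm{Re}(\nu\cdot\lambda)$ among such multi-indices. By (A1) it is attained, and by only finitely many of them.

We have $z_j(\mathbf y(t))=e^{\lambda_jt}/\sqrt{s_{11}}$. Taylor's theorem, taken to a sufficiently high order, therefore gives

$$e^{\gamma_0t}(\mathcal K\Phi)(\mathbf y(t))=\sum_{\mathrm{Re}(\nu\cdot\lambda)=-\gamma_0}d_\nu\,s_{11}^{-|\nu|/2}\,e^{it\,\mathrm{Im}(\nu\cdot\lambda)}+o(1).$$

By (A2) the frequencies are distinct. The sum has a positive mean square in time, so it does not tend to zero. This contradicts (9) and the hypothesis. $\square$

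## IV. FROM ENTROPY TO MOMENTS

### A. The variance cannot drift

We must now pass from the invariance of $\hat\Phi$ to that of the $c_p$. If $q$ were known to be invariant, this would be a short induction. But a change of variance could conceivably be compensated by changes in the higher moments. To exclude this we continue the orbits of $\mathbf K$ to complex time.

We use a standard consequence of Nevanlinna's second main theorem [17, Ch. 2]: a nonconstant entire function has at most two finite values that it never takes with multiplicity one. It implies:

**(N)** *If $\ell$ and $g$ are entire, $\ell$ is nonconstant, and $g^2=R(\ell)$ for a nonzero polynomial $R$, then $R$ has at most two simple roots.*

We also need an elementary fact.

**(T)** *If $\alpha\beta\ne0$ and $d\ge2$, then $\alpha x^d+\beta x+\delta$ has at most one multiple root. Such a root is double, and its existence requires $\delta\neq0$.*

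Indeed, a multiple root is nonzero and satisfies $(1-1/d)\beta x+\delta=0$.

**Proposition IV.1.** *If $\mathbf X$ is not Gaussian and $\hat\Phi$ is invariant, then $q$ is invariant.*

**Proof.** Let $m\ge3$ be the least index with $c_m\not\equiv0$. The lowest term of $\hat\Phi$ is $c_m^2/(2\cdot m!)$, so $c_m$ is invariant.

Fix a real $\mathbf y$ with $c_m(\mathbf y)\neq0$, and evaluate all polynomials at $e^{s\mathbf K}\mathbf y$. They become entire functions of $s$, of exponential type. Below, "constant" means independent of $s$. In particular $c:=c_m$ is a nonzero constant. Since such $\mathbf y$ are dense, it suffices to show that $q$ is constant. Suppose it is not.

*Step 1: a normal form.* Every homogeneous part of $\hat\Phi$ is constant. Replace $\mathbf y$ by $r\mathbf y$ in (11) and put $\zeta=r^2/(1+qr^2)$. Then $\sum P_N\zeta^N$ is a formal series in $r^2$ with constant coefficients.

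For any constant $b$, this series can be rewritten as $\sum_{d\ge m}f_d\,\omega^d$, with $\omega=r^2/(1+br^2)$ and constants $f_d$. Putting $\theta=q-b$, we have $\omega=\zeta/(1-\theta\zeta)$. Hence

$$P_N=\sum_{d=m}^N\binom{N-1}{d-1}f_d\,\theta^{N-d},\qquad f_m=\frac{c^2}{2\cdot m!}\ne0 .\tag{14}$$

In particular $P_{m+1}=mf_m\theta+f_{m+1}$, and we choose $b$ so that $f_{m+1}=0$.

A term of (12) with $l$ factors can be nonzero only if $2N\ge lm$. So $P_N=c_N^2/(2\cdot N!)$ whenever $2N<3m$. For $N=m+1$ this gives $c_{m+1}^2=m(m+1)c^2\theta$. Therefore

$$\theta=\ell^2,\qquad \ell:=\frac{c_{m+1}}{c\sqrt{m(m+1)}},\tag{15}$$

and $\ell$ is a nonconstant entire function.

For $m+2\le N<3m/2$ we obtain successively

$$\frac{c_N^2}{2\cdot N!}=\binom{N-1}{m-1}f_m\ell^{2(N-m)}+f_N .$$

If $f_N\ne0$, the right side has at least four simple roots, contrary to (N). Thus $f_N=0$ for $m<N<3m/2$.

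*Step 2: odd $m$.* Let $L=(3m+1)/2$. Apart from $c_L^2$, the only term in $P_L$ comes from the triple $(m,m,m+1)$. By (13) and (15) it is a nonzero multiple of $\ell$. So

$$\frac{c_L^2}{2\cdot L!}=\binom{L-1}{m-1}f_m\ell^{m+1}+\beta\ell+f_L,\qquad\beta\ne0 .\tag{16}$$

By (T), the right side has at least $m-1$ simple roots. This contradicts (N) unless $m=3$ and there is a double root, in which case $f_L\neq0$.

*Step 3: even $m=2h$.* At $N=3h$ the triple $(m,m,m)$ appears, and

$$\frac{c_{3h}^2}{2\cdot(3h)!}=\binom{3h-1}{m-1}f_m\ell^m+f_{3h}+\frac{c^3}{6\,(h!)^3}.$$

As $m\geq4$, (N) gives $f_{3h}=-c^3/(6\,(h!)^3)$. Since $m+2\le3h$, either this equation or Step 1 now yields

$$c_{m+2}=\pm(2h+1)\sqrt{2h(h+1)}\;c\,\ell^2 .\tag{17}$$

Let $L=3h+1$. By (12) and (13),

$$P_L=\frac{c_L^2}{2\cdot L!}-\frac12\left[\frac{c\,c_{m+1}^2}{(h+1)!\,(h!)^2}+\frac{c^2c_{m+2}}{((h+1)!)^2\,(h-1)!}\right].$$

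Combining this with (14), (15) and (17), we find

$$\frac{c_L^2}{2\cdot L!}=\binom{L-1}{m-1}f_m\ell^{m+2}+\beta\ell^2+f_L,\tag{18}$$

where

$$\beta=\frac{h\,c^3}{2(h+1)(h!)^3}\left[3h+1\pm(2h+1)\sqrt{\frac{2h}{h+1}}\right].$$

Here $\beta\neq0$, because

$$(3h+1)^2(h+1)-2h(2h+1)^2=h^3+7h^2+5h+1>0 .$$

If $f_L=0$, the right side of (18) has $m\ge4$ simple roots. If $f_L\ne0$, apply (T) in the variable $\ell^2$ to get at least $2h-2$ simple roots in $\ell$. This contradicts (N) unless $m=4$, $f_L\ne0$, and the cubic in $\ell^2$ has a double root.

*Step 4: the cases $m=3,4$.* In both remaining cases $L=2m-1$, and

$$\frac{c_L^2}{2\cdot L!}=R(\ell):=\binom{L-1}{m-1}f_m\ell^{2m-2}+\beta\ell^{m-2}+f_L,\qquad f_L\neq0 .$$

The polynomial $R$ has exactly two simple roots, say $\mu\pm d$ with $d\ne0$, and its other roots are double. Thus $c_L=Q(\ell)\,\eta$, where $Q$ is a polynomial and $\eta^2=(\ell-\mu)^2-d^2$. The function $\eta$ is meromorphic with entire square, hence entire.

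Put $u=\ell-\mu+\eta$. Then $u\,(\ell-\mu-\eta)=d^2$, so

$$\ell=\mu+\tfrac12(u+d^2/u),\qquad\eta=\tfrac12(u-d^2/u).$$

The function $u$ is nonconstant, zero-free and of exponential type. Hence $u=Ce^{\alpha s}$ with $C\alpha\ne0$.

Now take $N=2m$ in (12). Besides $c_{2m}^2$, the terms are as follows.

* The triple $(m,m,2m)$ gives a constant multiple of $c_{2m}$.
* The triple $(m,m+1,L)$ gives a nonzero multiple of $\ell c_L$.
* The remaining triples are $(4,4,4)$ if $m=3$, and $(4,6,6)$, $(5,5,6)$ if $m=4$. By (15) and (17) they give a multiple of $\ell^m$.
* The quadruple $(m,m,m,m)$ gives a constant.

Complete the square in $c_{2m}$ and use (14). We obtain an entire function $g$ and a constant $\varepsilon\ne0$ such that

$$g^2=\Pi(\ell)+\varepsilon\ell c_L,\qquad \Pi(\ell)=\binom{L}{m-1}f_m\ell^{2m}+\beta'\ell^m+Lf_L\ell^2+\delta ,\tag{19}$$

with constants $\beta',\delta$.

The right side of the first equation is a Laurent polynomial $J(u)$. The map $s\mapsto u$ is locally invertible and onto $\mathbb C\setminus\{0\}$, so the nonzero roots of $J$ have even order. That is, $J=u^jM(u)^2$ for an integer $j$ and a polynomial $M$.

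The substitution $u\mapsto d^2/u$ fixes $\ell$ and reverses the sign of $c_L$. The product $d^{\,j}M(u)M(d^2/u)$ is unchanged by it, so it is a polynomial $\Xi(\ell)$. Forming $J(u)J(d^2/u)$ gives the polynomial identity

$$(\Pi-\Xi)(\Pi+\Xi)=2\cdot L!\;\varepsilon^2\,\ell^2R .$$

Both the product and the sum of the two factors have degree $2m$. One factor is therefore constant, and $\Pi$ is an affine function of $\ell^2R$. Comparing the coefficients of $\ell^2$ and $\ell^{2m}$,

$$\frac{Lf_L}{\binom L{m-1}}=\frac{f_L}{\binom{L-1}{m-1}} .$$

Since $\binom L{m-1}=\frac Lm\binom{L-1}{m-1}$, this says $mf_L=f_L$, contrary to $f_L\ne0$. $\square$

### B. Invariance of all the moments

**Theorem IV.1.** *If $\mathbf X$ is not Gaussian and $\hat\Phi$ is invariant, then $q$ and all the $c_p$ are invariant.*

**Proof.** By Proposition IV.1 and (11), every $P_N$ is invariant. Suppose $c_3,\dots,c_{N-1}$ are invariant. Along an orbit of $e^{s\mathbf K}$, Proposition III.1 shows that $c_N$ solves a fixed quadratic equation. Being continuous in $s$, it is constant. The claim follows by induction. $\square$

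Remark: An induction of this kind is used in [15, 16] to compare the cumulants of two laws with the same entropy curve. There the variances agree from the outset. Here that had to be proved.

## V. GAUSSIAN RIGIDITY

### A. Derivation

Invariant polynomials exist whenever $\sum\nu_j\kappa_j=0$ for some nonzero multi-index $\nu$. Algebra alone would thus allow resonances of every order. Positivity of the probability law removes all but those in (3). The argument is in the spirit of Sarmanov and Bratoeva's theorem on positive Hermite expansions [18].

**Proposition V.1.** *Suppose $\mathrm{Re}(\kappa_j+\kappa_k)\neq0$ for all $j,k$. If all the $c_p$ are invariant, then $\mathbf X$ is Gaussian.*

**Proof.** No $\kappa_j$ has zero real part, so $\mathbb R^n=E_+\oplus E_-$, the unstable and stable subspaces of $\mathbf K$. For $\mathbf y$ in either subspace, the orbit of $\mathbf y$ tends to $0$ in one time direction. Hence all $c_p(\mathbf y)$ vanish, and $\mathbf y\cdot\mathbf X$ is Gaussian. If one subspace is trivial, we are done.

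In any case, Cauchy–Schwarz gives $Ee^{\mathbf y\cdot\mathbf X}<\infty$ for every $\mathbf y$, so $\chi$ is entire. Decompose it into bihomogeneous polynomials,

$$\chi(\mathbf u+\mathbf v)=\sum_{p,r\ge0}\chi_{pr}(\mathbf u,\mathbf v),\qquad\mathbf u\in E_+,\ \mathbf v\in E_- .$$

Each $\chi_{pr}$ is invariant, so its monomials $z^\nu$ satisfy $\sum\nu_j\mathrm{Re}\,\kappa_j=0$. For fixed $r$, only finitely many $p$ can therefore occur, and vice versa.

Fix $\mathbf u,\mathbf v$. Put $U=\mathbf u\cdot\mathbf X$ and $V=\mathbf v\cdot\mathbf X$, with variances $\sigma_U^2$ and $\sigma_V^2$. For $R\ge1$, let $\mathbb P_R$ be the probability with density $e^{RU}/Ee^{RU}$, and $E_R$ its expectation. Set $V_R=V/R-E[UV]$. By (10),

$$E_R\,e^{\beta V_R}=e^{\beta^2\sigma_V^2/(2R^2)}\sum_{r}\beta^r\sum_p\chi_{pr}(\mathbf u,\mathbf v)R^{p-r}.\tag{20}$$

Since $U$ and $V$ are each Gaussian, Cauchy–Schwarz gives, when $\sigma_V>0$,

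$$\mathbb P_R(|V|>R\xi)\le\sqrt2\,\exp\Big[R^2\Big(\frac{\sigma_U^2}{2}-\frac{\xi^2}{4\sigma_V^2}\Big)\Big].$$

Every moment of $V_R$ under $\mathbb P_R$ is thus bounded uniformly in $R\geq1$. This is trivially true also when $\sigma_V=0$.

It follows that the finite inner sums in (20) are bounded in $R$, so $\chi_{pr}=0$ for $p>r$. Exchanging the two subspaces gives $\chi_{pr}=0$ for $p<r$. Consequently

$$E_RV_R^{\,r}\longrightarrow r!\,\chi_{rr}(\mathbf u,\mathbf v)\qquad(R\to\infty).$$

In particular $\chi_{22}\ge0$. The inequality $(E_RV_R^{\,r})^2\le E_RV_R^2\cdot E_RV_R^{2r-2}$ shows that, if $\chi_{22}\equiv0$, then $\chi_{rr}\equiv0$ for all $r\ge1$. In that case $\chi\equiv1$ and $\mathbf X$ is Gaussian.

It remains to show that $\chi_{22}\equiv0$. It is a nonnegative quadratic form in each argument, so it suffices to show that it vanishes on pairs of basis vectors. Choose bases of $E_\pm$ made of real and imaginary parts of eigenvectors of $\mathbf K$. If $\mathbf u$ and $\mathbf v$ belong to $\kappa_j$ and $\kappa_k$, then for all real $s$,

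$$0\le\chi_{22}(\mathbf u,\mathbf v)=\chi_{22}(e^{s\mathbf K}\mathbf u,e^{s\mathbf K}\mathbf v)\le Ce^{2s\,\mathrm{Re}(\kappa_j+\kappa_k)} .$$

The right side tends to zero in one time direction. $\square$

In the opposite direction, symmetry produces solutions. Define

$$\psi(\mathbf y)=e^{\mathbf y^T\mathbf S\mathbf y/2}\,Ee^{i\mathbf y\cdot\mathbf X},$$

the ratio of the initial characteristic function to the steady one.

**Proposition V.2.** *If $\psi$ is invariant, then $\Delta(t)=0$ for all $t>0$.*

**Proof.** The characteristic function of $Y_{\mathbf y}$ is $r\mapsto e^{-r^2/2}\psi(r\mathbf y)$. Its law is therefore locally constant along the orbits of $\mathbf K$. So $\mathcal K\Phi=0$, and (9) applies. $\square$

We can now answer the question of the introduction.

**Theorem V.1 (Gaussian rigidity).** *Assume (A1)–(A3).*

*(i) Suppose $2T^\infty\ne\tau_j+\tau_k$ for all $j,k$. For an initial state $\mathbf X$ with moments of all orders, the following are equivalent:*

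* *(a) formula (2) holds for all $t>0$;*
* *(b) its error is $O(e^{-\gamma t})$ as $t\to\infty$, for every $\gamma>0$;*
* *(c) $\mathbf X$ is Gaussian.*

*(ii) Suppose $2T^\infty=\tau_j+\tau_k$ for some $j,k$. Then (a) holds for some non-Gaussian $\mathbf X$ with a smooth density, sub-Gaussian tails and covariance $\mathbf S$.*

**Proof.** (i) If $\mathbf X$ is Gaussian, then $\Phi\equiv0$, so (c) implies (a). Clearly (a) implies (b).

Suppose (b) holds and $\mathbf X$ is not Gaussian. By Proposition III.2 and Theorem IV.1, all the $c_p$ are invariant. By (8) and Proposition V.1, $\mathbf X$ is Gaussian, a contradiction.

(ii) By (8), $\mathrm{Re}(\kappa_j+\kappa_k)=0$. Define real symmetric matrices $\mathbf Q_\vartheta$ by

$$\mathbf y^T\mathbf Q_\vartheta\mathbf y=\mathrm{Re}\big(e^{i\vartheta}z_jz_k\big).$$

Take $\epsilon>0$ so small that all the matrices $\mathbf S+\epsilon\mathbf Q_\vartheta$ are positive definite. Draw $\vartheta$ uniformly from $[0,2\pi]$, and then draw $\mathbf X$ from $N(0,\mathbf S+\epsilon\mathbf Q_\vartheta)$. This law has a smooth density, sub-Gaussian tails and covariance $\mathbf S$, and

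$$\psi(\mathbf y)=\frac1{2\pi}\int_0^{2\pi}\exp\Big(-\frac\epsilon2|z_jz_k|\cos\vartheta\Big)d\vartheta .$$

As $\psi\not\equiv1$, the law is not Gaussian. By (7), $|z_jz_k|$ is constant along the orbits of $\mathbf K$. Proposition V.2 applies. $\square$

### B. Properties

For light-tailed laws, the symmetry just used accounts for every exception.

**Theorem V.2 (Classification).** *Assume (A1)–(A3). Let $\mathbf X$ be centered, with $Ee^{\epsilon|\mathbf X|}<\infty$ for some $\epsilon>0$. Then each of (a) and (b) holds if and only if $\mathbf X$ is Gaussian or*

$$\psi(e^{s\mathbf K}\mathbf y)=\psi(\mathbf y)\qquad\text{for all }s\in\mathbb R,\ \mathbf y\in\mathbb R^n .$$

**Proof.** Sufficiency has been shown. Conversely, suppose (b) holds and $\mathbf X$ is not Gaussian. The Taylor series of $\psi$ at $0$ is $e^{-q(\mathbf y)/2}\chi(i\mathbf y)$, which is invariant by Proposition III.2 and Theorem IV.1. The exponential moment makes $\psi$ real-analytic on $\mathbb R^n$. Hence $\mathcal K\psi\equiv0$. $\square$

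**Proposition V.3.** *For Lebesgue-almost every pair $(\mathbf A,\mathbf G)$ with $\mathbf A$ stable and $\mathbf G$ positive definite, (A1)–(A3) and (3) hold.*

**Proof.** Condition (A1) is automatic. For a nonzero integer vector $\nu$, the product of $\sum_j\nu_j\lambda_{\pi(j)}$ over all permutations $\pi$ is a polynomial in $\mathbf A$. Diagonal matrices show that it is not identically zero, so (A2) holds almost everywhere.

Given (A2), condition (A3) says that

$$a_{12}\det\big(\mathbf e_1,\mathbf A^T\mathbf e_1,\dots,(\mathbf A^T)^{n-1}\mathbf e_1\big)\ne0 .$$

This polynomial is nonzero for a cyclic permutation matrix with $a_{12}=1$, so (A3) also holds almost everywhere.

Finally, for fixed $\mathbf A$, the map $\mathbf G\mapsto\mathbf S$ is a linear isomorphism. Condition (3) fails only on the finitely many hyperplanes $2a_{12}s_{12}=(\tau_j+\tau_k)s_{11}$. $\square$

Remark 1: Noise is essential. If $\mathbf B=0$, an elliptical initial density stays elliptical and has linear regressions. When it is smooth and rapidly decaying, (6) then gives (2) for every $\mathbf A$.

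Remark 2: The conditions on the modes cannot simply be dropped. Let $\mathbf A$ be diagonalizable, and suppose that either some mode is invisible in $x_1$, or $\nu\cdot\lambda=0$ for a nonzero integer vector with $\sum\nu_j=0$.

Then the curve $\mathbf y(t)$ lies in the zero set of a nonzero real homogeneous polynomial $P$. One may take the squared modulus of the invisible coordinate in the first case, and of the binomial defined by $\nu$ in the second. Add to a Gaussian density a small multiple of $P(\nabla)\phi$, where $\phi\ne0$ is smooth and compactly supported. The result is a non-Gaussian density for which $x_1(t)$ is Gaussian at all times. By (6), it satisfies (2).

## VI. APPLICATIONS

### A. A damped oscillator

Let $n=2$, and let $\mathbf A$ be stable with nonreal eigenvalues $\lambda,\bar\lambda$. Then (A2) and (A3) hold automatically. The first row of $\mathbf A\mathbf v=\lambda\mathbf v$ gives

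$$\tau_1=\tau_2=\mathrm{Re}\,\lambda-a_{11}=\tfrac12(a_{22}-a_{11}).$$

So Theorem V.1 settles every damped oscillator with a nondegenerate steady state. Among initial laws with all moments, (2) characterizes the Gaussians exactly when $T^\infty\neq(a_{22}-a_{11})/2$.

Consider in particular

$$\begin{aligned}dx_1&=(-\gamma_1x_1+\omega x_2)\,dt+\sqrt{2\gamma_1}\,dw_1,\\ dx_2&=(-\omega x_1-\gamma_2x_2)\,dt+\sqrt{2\gamma_2}\,dw_2,\end{aligned}\tag{21}$$

with $\gamma_1,\gamma_2>0$ and $\omega>|\gamma_1-\gamma_2|/2$.

**Corollary VI.1.** *Start (21) from a centered law with identity covariance and moments of all orders. Then $\sigma_{12}(t)=0$ for all $t$, and the following hold.*

*(i) If $\gamma_1\ne\gamma_2$, then $T_{2\to1}$ vanishes for all $t>0$ if and only if the initial law is Gaussian.*

*(ii) If $\gamma_1=\gamma_2$ and the law has an exponential moment, then $T_{2\to1}$ vanishes for all $t>0$ if and only if the law is rotation invariant.*

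**Proof.** Here $\mathbf S=\mathbf I$, so the covariance remains $\mathbf I$. Thus $T^\infty=0$ and $T_{2\to1}=\Delta$. Since $\tau_1=\tau_2=(\gamma_1-\gamma_2)/2$, part (i) follows from Theorem V.1. In case (ii), $\mathbf K=(\mathbf A^T+\gamma_1\mathbf I)/\omega$ generates the rotations, and Theorem V.2 applies. $\square$

With unequal damping, this one system therefore shows information flow without correlation for every non-Gaussian law in the stated class.

### B. Liang's three-component system revisited

The modal flows have a direct dynamical meaning: they are the mean flows seen when one mode dominates. The next statement does not use (A1)–(A3).

**Proposition VI.1.** *Suppose $\mathbf A$ has a simple real eigenvalue $\lambda$, or a simple pair $\lambda,\bar\lambda$, whose real part is positive and exceeds that of all other eigenvalues. Suppose its eigenvector can be normalized by $v_1=1$. For a nondegenerate Gaussian initial state,*

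$$\lim_{t\to\infty}\frac1t\int_0^tT_{2\to1}\,ds=a_{12}\,\mathrm{Re}\,v_2 .$$

**Proof.** Center the state and put $\omega=\mathrm{Im}\,\lambda$. Projecting the solution of (1) onto the dominant mode gives

$$e^{-t\,\mathrm{Re}\lambda}\,\mathbf x(t)-\mathrm{Re}\big(e^{i\omega t}\zeta\,\mathbf v\big)\to0\quad\text{in }L^2 .$$

Here $\zeta$ is a Gaussian variable, real or complex with $\lambda$. It is nondegenerate because the initial state is.

In the real case, $\sigma_{12}/\sigma_{11}\to v_2$. In the complex case, $M(t)=E(\mathrm{Re}\,e^{i\omega t}\zeta)^2$ is positive and periodic, and

$$\frac{\sigma_{12}}{\sigma_{11}}=\mathrm{Re}\,v_2+\frac{\mathrm{Im}\,v_2}{2\omega}\,\frac{d\log M}{dt}+o(1).$$

The middle term has mean zero. The state is Gaussian, so (2) completes the proof. $\square$

The linear example of [2] has

$$\mathbf A=\begin{pmatrix}1&-2&0\\1&0&-5\\-1&2&-1\end{pmatrix},$$

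with characteristic polynomial $\lambda^3+11\lambda+2$. Its dominant pair is $\lambda\approx0.091\pm3.320\,i$, with eigenvector

$$\mathbf v=\Big(1,\ \frac{1-\lambda}2,\ \frac{2-\lambda+\lambda^2}{10}\Big).$$

After relabeling the components as needed, the proposition gives mean flows $-0.91$, $0.15$ and $1.01$ for $T_{2\to1}$, $T_{1\to2}$ and $T_{1\to3}$. The values read off the numerical solution in [2] are about $-0.9$, $0.16$ and $1$. The limits depend neither on the noise matrix nor on the nondegenerate Gaussian initial state.

## VII. SUMMARY

We have asked which initial laws make the formula $T_{2\to1}=a_{12}\sigma_{12}/\sigma_{11}$ exact throughout the evolution of a given linear stochastic system. Under (A1)–(A3), and for laws with moments of all orders, there are two alternatives.

If the steady flow is not the average of two modal flows, only Gaussian laws do so. This is the case for almost every stable system, and the flow on one link then detects any departure from Gaussianity in the whole initial state.

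If the steady flow is such an average, non-Gaussian solutions exist. Those with an exponential moment are exactly the non-Gaussian laws whose centered characteristic function, divided by the steady one, is invariant under $e^{s\mathbf K}$.

The results concern the approach to the steady state, which is itself Gaussian and satisfies (2). We have not treated laws with only finitely many moments, or validity of (2) on a bounded time interval. Stable systems violating (A2) have been treated only in the situation of Remark 2.
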